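# How to Share Secrets on Spikes in the Wrong Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characteristic-dependent linear rank inequalities give lower bounds on the information ratio of linear secret sharing schemes. Peña-Macias obtained bounds of the form $1+\Theta(1/n)$ for the ports of a family of spikes with $n$ legs. We determine, up to a constant factor in the excess over 1, how far these bounds can be improved. Let the spike be represented in characteristic $p$, let the scheme be linear in characteristic $q\neq p$, and suppose $n>\mu:=\min(p,q)$. Then the optimal ratio lies between $1+\frac1{\mu+1}$ and $1+\frac{8}{3\mu}$. The upper bound is the main result. It comes from a new scheme, which also applies to weighted spikes. For $\mu=2$ and $n\ge p+3$ we prove the lower bound $15/11$, which exceeds the ratio $4/3$ of the Fano port.

## 1 Introduction

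In a *secret sharing scheme*, a dealer gives a *share* to each participant, so that the *qualified* sets can recover a secret and the other sets learn nothing about it. The qualified sets form the *access structure*. The *information ratio* is the size of the largest share divided by the size of the secret, and a scheme of ratio 1 is *ideal*. For linear schemes the best ratio may depend on the field. We write $\lambda_q(\Gamma)$ for the infimum of the ratios of linear schemes for $\Gamma$ over finite fields of characteristic $q$, with secrets of any dimension.

Lower bounds on $\lambda_q$ can be derived from *characteristic-dependent linear rank inequalities*, which are also used in network coding [6]. Jafari and Khazaei [8] found the value $4/3$ for the Fano and non-Fano ports in the characteristics where they are not ideal. Peña-Macias [11] (see also [12]) extended their technique to the matrix with columns

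$$a_i=e_i,\qquad b_i=c-e_i\quad(1\le i\le n),\qquad c=e_1+\dots+e_n .$$

Its matroid is a *spike* with tip $c$. Let $\Gamma_{n,p}$ be its port at $c$ in characteristic $p$, and put $t=n-1$. The bounds of [11] are

$$\lambda_q(\Gamma_{n,p})\ge\frac{t+2}{t+1}\quad(p\mid t,\ q\nmid t),\qquad \lambda_q(\Gamma_{n,p})\ge\frac{t+3}{t+2}\quad(p\nmid t,\ q\mid t).\tag{1}$$

These bounds use only $O(n)$ of the exponentially many conditions on a scheme. We ask how much can be gained by using all of them.

**Contributions.** Throughout, $p\ne q$ are primes and $\mu=\min(p,q)$. Our main result is a construction (Theorem 8) which gives, for every $n$,

$$\lambda_q(\Gamma_{n,p})\le 1+\max\Big\{\frac{8}{3p},\frac2q\Big\}.$$

No collection of rank inequalities, in any number of variables, can therefore prove more. We know of no earlier upper bound that tends to 1 uniformly in $n$ as $\mu$ grows. The order of the excess is optimal, because a simple variant of the arguments in [8, 11] gives the lower bound $1+\frac1{\mu+1}$ for $n>\mu$.

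That lower bound uses only $\mu+1$ legs. We prove two stronger ones for larger spikes (Theorem 11).

- If $\mu=2$ and $n\ge p+3$, the ratio is at least $15/11$, for secrets of every dimension.
- If the secret has dimension $m$ and $n\ge\mu4^m+p$, the ratio is at least $1+1/\mu$.

The construction also applies to spikes over $\mathrm{GF}(p)$ whose legs carry weights. Suppose that $q>p$ and that there are $r$ different weights, each used at least $3p$ times. We determine $\lambda_q-1$ up to a factor depending only on $r$, in terms of simultaneous Diophantine approximation (Proposition 13).

The scheme is built on polynomial sharing [13], with several known refinements: ramp sharing [2], evaluation over a ring at points with invertible differences [5], and functions on a curve [4]. Its auxiliary shares act like messages for conditional disclosure of secrets [7]. In the general amortized protocol of [1], messages are a constant times longer than the secret. Here they must be much shorter. The new ingredient is a ramp scheme whose behaviour is periodic in the Hamming weight, at a cost independent of the number of periods.

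**Organization of the work.** Sections 2 and 3 contain the linear algebra and the definitions. Section 4 constructs the schemes and Section 5 proves the lower bounds. Section 6 combines them. It also shows that the general theorem of [11] needs an additional hypothesis; we do not use that theorem.

## 2 Linear Algebra

Vector spaces in this section have finite dimension. The *rank modulo $F$* of a linear map into $V$, where $F\le V$, is the rank of its composition with $V\to V/F$. We write $[n]=\{1,\dots,n\}$.

**Lemma 1.** *Given fewer than $|\mathbb F|$ subspaces of codimension at least $m$ in an $\mathbb F$-vector space, some subspace of dimension $m$ meets each of them trivially.*

*Proof.* The space is not a union of fewer than $|\mathbb F|$ proper subspaces. Choose a vector outside all the given subspaces, add it to each of them, and repeat $m$ times. ∎

Part (i) of the next lemma is in the spirit of Lovász's multilinear proof of the two-families theorem [9].

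**Lemma 2.** *Let $\mu\ge2$ be an integer and let $\dim C=m$. Let $\Theta,G_1,\dots,G_k:C\to V$ be linear maps and let $F_1,\dots,F_k\le V$ have dimension at most $d$. Suppose that*

- *$(\Theta+\sum_{i\in I}G_i)C\le\sum_{i\in I}F_i$ for every $I\subseteq[k]$ with $|I|=\mu$;*
- *$\Theta+\mu G_i$ has rank at least $m-d$ modulo $F_i$, for every $i$.*

*Then:*

*(i) If $k>\mu4^m$, then $m\le\mu d$.*

*(ii) If $\mu=2$ and $k\ge5$, then $4m\le11d$.*

*Proof.* By adding new independent directions to $V$ and to the $F_i$, we may assume $\dim F_i=d$. This preserves both hypotheses.

(i) Suppose $m>\mu d$. Fix isomorphisms $\iota_i:\mathbb F^d\to F_i$. On $C\oplus(\mathbb F^d)^\mu$ define

$$M_l(i)(c,y_1,\dots,y_\mu)=G_ic+\iota_iy_l,\qquad M(i_1,\dots,i_\mu)=\Theta+\sum_{l=1}^\mu M_l(i_l),$$

where $\Theta$ acts on the summand $C$. This map has rank at most $\mu d<m$ when the indices are distinct, and rank at least $m$ when they are all equal. Extend scalars to an infinite field and compose with generic linear maps on both sides. All these maps become $m\times m$ matrices, and $\det M$ is zero for distinct indices and nonzero for equal ones.

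Let $\nu_l(i)$ be the vector of all minors of $M_l(i)$, including the empty minor. It has $\binom{2m}m\le4^m$ entries. When the other indices are fixed, $\det M$ is a linear function of $\nu_l(i_l)$.

Choose disjoint sets $S_1,\dots,S_\mu$ in turn, so that $S_l$ indexes a basis of the span of

$$\{\nu_l(i):i\notin S_1\cup\dots\cup S_{l-1}\}.$$

Since $k>\mu4^m$, some index $i$ is left over. Expanding one argument at a time expresses $\det M(i,\dots,i)$ as a combination of determinants with $i_l\in S_l$. These all vanish, a contradiction.

(ii) For distinct $i,j\in[5]$, choose linear maps $f_{ij}:C\to F_i$ with

$$\Theta+G_i+G_j=f_{ij}+f_{ji}.$$

Put $g_i^{jl}=f_{ij}-f_{il}$. Let $h$ be the least dimension of a sum of three of $F_1,\dots,F_5$. Adding the equations for $12$ and $23$ and subtracting the one for $13$ gives

$$\Theta+2G_2=g_1^{23}-g_3^{12}+f_{21}+f_{23}.\tag{2}$$

The same identity for a triple attaining $h$ gives $m-d\le h-d$. Hence $m\le h$.

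Alternating sums around three 4-cycles give

$$\begin{aligned}
g_1^{34}-g_2^{34}+g_3^{12}-g_4^{12}&=0,\\
g_1^{34}-g_5^{34}+g_3^{15}-g_4^{15}&=0,\\
g_1^{23}-g_5^{23}+g_2^{15}-g_3^{15}&=0.
\end{aligned}$$

The four terms of the first line define a map from $C$ to the kernel of $F_1\oplus\dots\oplus F_4\to V$. So they all vanish on a subspace $C_1$ of codimension at most $4d-h$.

On $C_1$, the second line is a relation among $F_3,F_4,F_5$. Its terms therefore vanish on a subspace $C_2$ of codimension at most $3d-h$ in $C_1$. On $C_2$, the third line is a relation among $F_1,F_2,F_5$. Its terms vanish on a subspace $C_3$ of codimension at most $3d-h$ in $C_2$.

By (2), $(\Theta+2G_2)C_3\le F_2$. Thus $m-d\le10d-3h\le10d-3m$. ∎

## 3 Secret Sharing

**Definition 3.** A *linear scheme* for an access structure $\Gamma$ consists of a finite-dimensional space $\Omega$ over a finite field, a surjective linear map $s:\Omega\to C\neq 0$ (the secret), and a linear map on $\Omega$ for each participant (the share), such that:

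(i) If $X\in\Gamma$ and all shares of $X$ vanish at $\omega$, then $s(\omega)=0$.

(ii) If $X\notin\Gamma$, then every element of $C$ equals $s(\omega)$ for some $\omega$ at which all shares of $X$ vanish.

The *information ratio* is the largest rank of a share divided by $\dim C$.

When the dealer chooses $\omega$ uniformly, (i) and (ii) are the usual conditions of recovery and perfect privacy.

Our participants are $a_1,b_1,\dots,a_n,b_n$, with $n\ge2$. The pairs $\{a_i,b_i\}$ are the *legs*. A *transversal* contains exactly one participant from each leg. We identify it with $x\in\{0,1\}^n$, where $x_i=1$ means that $b_i$ is chosen.

**Definition 4.** Let $w=(w_0,\dots,w_n)$ be integers, with the *weights* $w_1,\dots,w_n$ not divisible by $p$. Put

$$k(x)=w_0-\sum_{i=1}^nw_ix_i .$$

The qualified sets of $\Gamma_p(w)$ are the sets containing a leg and the transversals $x$ with $p\nmid k(x)$.

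This is the port at the tip of a spike over $\mathrm{GF}(p)$; see [10] for these notions. It has an ideal scheme in characteristic $p$. The dealer chooses $s,\rho_1,\dots,\rho_n$ with $w_0s+\sum w_i\rho_i=0$, and gives $\rho_i$ to $a_i$ and $\rho_i+s$ to $b_i$.

Exchanging $a_i$ and $b_i$ replaces $(w_0,w_i)$ by $(w_0-w_i,-w_i)$. Multiplying $w$ by a unit modulo $p$ does not change the structure.

**Example 5.** Consider the matrix of the introduction. Modulo $c$, the columns of a transversal satisfy exactly one linear relation up to scalars, and it involves all of them. It comes from the identity

$$\sum_{x_i=0}a_i-\sum_{x_i=1}b_i=\Big(1-\sum_i x_i\Big)c .$$

Hence $\Gamma_{n,p}=\Gamma_p(1,\dots,1)$. In [11], $\Gamma_{t+1,p}$ is called $\mathcal F_t$ when $p\mid t$ and $\mathcal N_t$ otherwise. The Fano port is $\Gamma_{3,2}$.

## 4 Producing schemes

The ideal scheme fails in characteristic $q$ because $k(x)$ then vanishes at the wrong transversals. We keep the shares $\rho_i$ and $\rho_i+s$ and add short auxiliary shares. These leave a transversal $x$ with an uncertainty that hides the secret exactly when $p\mid k(x)$.

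Assume that $w_1,\dots,w_n$ are positive and divisible by neither $p$ nor $q$. Put $N=w_1+\dots+w_n$. Let $\mathbb F$ be a finite field of characteristic $q$ with $|\mathbb F|>\max(2^{n+1},pN)$. Choose disjoint sets $X_i\subseteq\mathbb F^*$ with $|X_i|=w_i$, so that all $N$ elements have different $p$-th powers.

Define

$$Z=\mathbb F[z]/\big((z^p-1)^2\big),\qquad \eta=z^p-1,\qquad \mathbb D=\mathbb F\oplus\mathbb F\eta .$$

Then $\eta^2=0$, the element $z$ is a unit, and $z^{jp}=1+j\eta$ for every integer $j$.

Let $L=Z[v,v^{-1}]$, graded by the degree in $v$, and put $u=zv$. The monomials $u^\alpha v^\beta$ with $0\le\alpha<p$ and $\beta\in\mathbb Z$ form a basis of $L$ over $\mathbb D$. For every integer $\tau$,

$$u^{\alpha+\tau p}v^{\beta-\tau p}=(1+\tau\eta)\,u^\alpha v^\beta .\tag{3}$$

We use two graded subrings of $L$, with different coefficient rings:

$$O_0=\mathbb D[u,v],\qquad O_\infty=\mathbb F[u^{-1},v^{-1}].$$

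By (3), $O_0$ is the $\mathbb D$-span of the basis monomials with $\beta\ge0$. Therefore

$$O_0/v^pO_0=B\oplus\eta B,\qquad B=\mathbb F[u,v]/(u^p,v^p),\qquad\dim B=p^2 .$$

Write $\bar f$ for the image of $f\in O_0$ in this quotient. For a transversal $x$, define

$$P_x=\Big\{f\in O_0\cap z^{w_0}v^N(uv)^{p-1}O_\infty\ :\ f(\xi z^{-x_i})=0\text{ for all }i\text{ and }\xi\in X_i\Big\},$$

where $f(\cdot)\in Z$ denotes substitution for $v$. This $\mathbb F$-space has finite dimension, since its degrees lie between $0$ and $N+2p-2$. Let $U_x=\{\bar f:f\in P_x\}$.

**Lemma 6.** *Write $k(x)=jp+l$ with $0\le l<p$. For $0\le\alpha,\beta<p$, let $E_{\alpha\beta}\le\mathbb D$ be the $\mathbb F$-span of*

- *$1+j\eta$, included if $\beta<p-l$;*
- *$1+(j+1)\eta$, included if $\alpha<l$.*

*Then there is a unit $\bar g$ of $B$ such that*

$$U_x=\bar g\cdot\bigoplus_{0\le\alpha,\beta<p}E_{\alpha\beta}\,u^\alpha v^\beta .$$

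*Proof.* The difference of two evaluation points $\xi z^{-\varepsilon}$ and $\xi'z^{-\varepsilon'}$, with $\xi\ne\xi'$, divides the difference of their $p$-th powers. The latter is $\xi^p-\xi'^p$ plus a multiple of $\eta$, so it is a unit. By the factor theorem, $f\in L$ vanishes at all the points of $x$ if and only if $f=gh$ for some $h\in L$, where

$$g=\prod_i\prod_{\xi\in X_i}\big(1-\xi^{-1}z^{x_i}v\big)\in\mathbb F[u,v].$$

Since $g$ has constant term 1, $\bar g$ is a unit of $B$.

We have $gh\in O_0$ if and only if $h\in O_0$. Indeed, suppose $h\notin O_0$, and take the least degree in which its component is not in $O_0$. The component of $gh$ in that degree differs from it by an element of $O_0$, so $gh\notin O_0$. The converse is clear.

Up to a nonzero scalar, $g=z^{\sum w_ix_i}v^Ng'$, where $g'\in O_\infty$ has constant term 1. The same argument, with the greatest degree in place of the least, gives

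$$gh\in z^{w_0}v^N(uv)^{p-1}O_\infty\iff h\in Y:=z^{k(x)}(uv)^{p-1}O_\infty .$$

Thus $P_x=g\cdot(O_0\cap Y)$.

Now $Y=(1+j\eta)\,u^{p-1+l}v^{p-1-l}O_\infty$. By (3), $Y$ is a direct sum over the basis monomials. The coefficient space of $u^\alpha v^\beta$ is spanned over $\mathbb F$ by the elements $1+(j+\tau)\eta$ for which

$$\alpha+\tau p\le p-1+l,\qquad\beta-\tau p\le p-1-l .$$

Intersecting with $O_0$ and reducing modulo $v^p$ keeps exactly the summands with $0\le\beta<p$. For these, the inequalities force $\tau\in\{0,1\}$. They allow $\tau=0$ exactly when $\beta<p-l$, and $\tau=1$ exactly when $\alpha<l$. ∎

Since $p$ is invertible in $\mathbb F$, we can put

$$\theta_x=1+\frac{k(x)}p\,\eta,\qquad m=\min\big\{\lceil3p^2/4\rceil,\ pq\big\}.$$

**Corollary 7.** *For every transversal $x$:*

*(i) $\dim U_x=p^2$ and $\dim(U_x\cap\eta B)\le p^2-m$.*

*(ii) If $p\mid k(x)$, then $U_x=\theta_xB$.*

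*(iii) If $p\nmid k(x)$, then $\dim(U_x\cap\theta_xB)\le p^2-m$.*

*Proof.* The two generators in Lemma 6 are independent, so $\dim U_x=p(p-l)+lp=p^2$.

For $0\ne\theta\in\mathbb D$, multiplication by $\bar g$ preserves $\theta B$. So $\dim(U_x\cap\theta B)$ is the number of pairs $(\alpha,\beta)$ with $\theta\in E_{\alpha\beta}$. If $\theta$ is a scalar multiple of neither generator, this number is

$$l(p-l)\le\lfloor p^2/4\rfloor\le p^2-m.$$

This proves (i). Part (ii) is the case $l=0$ of Lemma 6.

For (iii), we have $0<l<p$ and $\theta_x=1+(j+l/p)\eta$. It remains to treat the cases where $\theta_x$ is one of the generators. It is the first when $q\mid l$, and then the count is $p(p-l)\le p^2-pq$. It is the second when $q\mid p-l$, and then the count is $pl\le p^2-pq$. ∎

We can now assemble the scheme.

**Theorem 8.** *Suppose that $w_1,\dots,w_n$ are divisible by neither $p$ nor $q$, and let $m=\min\{\lceil3p^2/4\rceil,pq\}$. Over every sufficiently large finite field of characteristic $q$, the structure $\Gamma_p(w)$ has a linear scheme whose secret has dimension $m$ and whose shares on leg $i$ have dimension at most $m+(2p-1)|w_i|$.*

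*Proof.* After exchanging participants within legs, we may assume that the weights are positive.

Consider the pairs $(x,\eta)$ for all transversals $x$, and the pairs $(x,\theta_x)$ for all qualified transversals. There are at most $2^{n+1}$ such pairs $(x,\theta)$. For each of them, Corollary 7 shows that $\{y\in B:\theta y\in U_x\}$ has codimension at least $m$ in $B$.

By Lemma 1, there is $C\le B$ of dimension $m$ with $U_x\cap\theta C=0$ for all these pairs. Every space $U_x\oplus\theta C$ then has dimension $p^2+m$. By Lemma 1 again, there is a single subspace $M$ such that

$$B\oplus\eta B=U_x\oplus\theta C\oplus M\qquad\text{for all these pairs.}\tag{4}$$

Let $P=\sum_xP_x$. The dealer's space is

$$\Omega=\Big\{(s,\rho_1,\dots,\rho_n,f)\in C^{n+1}\times P\ :\ s+\frac\eta p\Big(w_0s+\sum_iw_i\rho_i\Big)-\bar f\in M\Big\}.$$

The secret is $s$, and the shares are

$$a_i:\ \big(\rho_i,\ (f(\xi))_{\xi\in X_i}\big),\qquad b_i:\ \big(\rho_i+s,\ (f(\xi z^{-1}))_{\xi\in X_i}\big).$$

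*Size.* The values $f(\xi)$ and $f(\xi z^{-1})$ agree modulo $z-1$. For $f\in P_x$ one of them is zero, so both lie in $(z-1)Z$. By linearity this holds for all $f\in P$. The space $(z-1)Z$ has dimension $2p-1$, which gives the stated sizes.

*Sets containing a leg.* Such a set knows $\rho_i$ and $\rho_i+s$, so it recovers $s$.

*Transversals.* The shares of $x$ vanish exactly when $\rho_i=-x_is$ for all $i$ and $f\in P_x$. So a secret $s$ is compatible with zero shares if and only if

$$\theta_xs\in U_x+M .$$

If $p\mid k(x)$, this holds for every $s\in C$ by Corollary 7(ii). If $p\nmid k(x)$, it forces $s=0$ by (4).

*Other sets.* Any other set misses some leg $i$ and is contained in a transversal $x$. Let $s\in C$. By (4) with $\theta=\eta$, there are $y\in C$ and $f\in P_x$ with $s+\eta y-\bar f\in M$. Put $\rho_j=-x_js$ for $j\ne i$. Since $q\nmid w_i$, we can choose $\rho_i\in C$ so that $w_0s+\sum_jw_j\rho_j=py$. This gives an element of $\Omega$ with secret $s$ at which all shares of the set vanish. It also shows that the secret map is onto $C$. ∎

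A scheme over $\mathbb F$ is also linear over $\mathrm{GF}(q)$, with the same ratio. So the large field affects only the length of the secret.

## 5 Producing bounds

Fix any linear scheme for $\Gamma_p(w)$ over a field $\mathbb F$ of characteristic $q$. In this section $m$ is the dimension of its secret space $C$, and $m+d$ is the largest dimension of a share. Its ratio is $1+d/m$.

**Lemma 9.** *There are a space $V$, linear maps $T_0,D_1,\dots,D_n:C\to V$, and subspaces $F_i^0,F_i^1\le V$ of dimension at most $d$, with the following property. Put*

$$T(x)=T_0+\sum_ix_iD_i,\qquad F(x)=\sum_iF_i^{x_i}.$$

*If $x$ is non-qualified, then $T(x)C\le F(x)$. If $x$ is qualified, then $T(x)$ has rank $m$ modulo $F(x)$.*

*Proof.* Let $\sigma_i^0,\sigma_i^1$ be the shares of $a_i,b_i$, regarded as maps onto their images. Since the leg is qualified, $s=\pi_i^1\sigma_i^1-\pi_i^0\sigma_i^0$ for some linear maps $\pi_i^\varepsilon$. Both are onto $C$, because single participants are non-qualified.

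Put $\rho_i=\pi_i^0\sigma_i^0$. Then $\sigma_i^\varepsilon$ has the same kernel as $(\rho_i+\varepsilon s,\ t_i^\varepsilon)$ for some linear map $t_i^\varepsilon:\Omega\to\mathbb F^d$. Let $V$ be the cokernel of

$$\big(s,(\rho_i),(t_i^\varepsilon)\big):\Omega\to C\oplus C^n\oplus(\mathbb F^d)^{2n}.$$

Let $T(x)c$ be the class of $(c,(-x_ic)_i,0)$. Let $F_i^\varepsilon$ be the image in $V$ of the summand $\mathbb F^d$ belonging to $t_i^{1-\varepsilon}$. Then $T(x)c\in F(x)$ exactly when some $\omega$ has secret $c$ and zero shares on $x$. Definition 3 gives the claim. ∎

**Corollary 10.** *Let $I\subseteq[n]$. Suppose that a qualified transversal $x$ is an affine combination over $\mathbb F$ of non-qualified transversals that agree with $x$ outside $I$. Then $m\le|I|\,d$.*

*Proof.* Since $T$ is affine, $T(x)C\le F(x)+\sum_{i\in I}F_i^{1-x_i}$. ∎

**Theorem 11.** *Consider a linear scheme for $\Gamma_{n,p}$ in characteristic $q$, with a secret of dimension $m$. Its information ratio is at least*

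*(i) $1+\frac1{\mu+1}$, if $n>\mu$;*

*(ii) $1+\frac1\mu$, if $n\ge\mu4^m+p$;*

*(iii) $\frac{15}{11}$, if $\mu=2$ and $n\ge p+3$.*

*Proof.* Write $\mathbf 1_I$ for the indicator vector of $I$.

(i) Take $I=[\mu+1]$. The vectors $e_i$ are non-qualified, and

$$\sum_{i\in I}e_i=\mathbf 1_I+\mu\cdot\mathbf 0$$

is an affine relation. If $\mu=p$, then $\mathbf 1_I$ is non-qualified and $\mu\ne0$ in $\mathbb F$, so Corollary 10 applies to the qualified transversal $\mathbf 0$. If $\mu=q$, then $\mu=0$ in $\mathbb F$, and it applies to the qualified transversal $\mathbf 1_I$.

(ii) and (iii). Let $k\le n$ be the largest integer with $k\equiv\mu+1\pmod p$. In (ii) we have $k>\mu4^m$, and in (iii) we have $k\ge p+3\ge5$.

Put $x=\mathbf 1_{[k]}$ and work in $V/F(x)$. For $i\in[k]$, let $\Theta$, $G_i$ and $F_i$ be induced by $T(x)$, $-D_i$ and $F_i^0$. We check the two hypotheses of Lemma 2.

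For $I\subseteq[k]$ of size $\mu$, the transversal $x-\mathbf 1_I$ is non-qualified. Also $F(x-\mathbf 1_I)\le F(x)+\sum_{i\in I}F_i^0$. This gives the first hypothesis.

For the second, suppose first that $\mu=q$. Then $x$ is qualified and $\Theta+\mu G_i=\Theta$ is injective. Its rank modulo $F_i$ is therefore at least $m-d$.

Suppose now that $\mu=p$. Then $x$ is non-qualified, so $\Theta=0$ and $G_i$ is induced by $T(x-e_i)$. The transversal $x-e_i$ is qualified, and

$$F(x)+F_i^0=F(x-e_i)+F_i^1.$$

So $G_i$ has rank at least $m-d$ modulo $F_i$, and the same holds for $\mu G_i$.

Lemma 2 now gives both bounds. ∎

## 6 Examples and applications

We first return to the ports of [11]. Let $\kappa_q^*$ be the linear programming bound obtained from all rank inequalities valid in characteristic $q$. It satisfies $\kappa_q^*\le\lambda_q$. Theorems 8 and 11 give the following.

**Proposition 12.** *Let $p\neq q$ be primes and let $n>\mu=\min(p,q)$. Then:*

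- $\displaystyle 1+\frac1{\mu+1}\le\lambda_q(\Gamma_{n,p})\le1+\frac{2p-1}{\min\{\lceil3p^2/4\rceil,pq\}}\le1+\max\Big\{\frac8{3p},\frac2q\Big\}.$
- $\displaystyle\kappa_q^*(\Gamma_{n,p})\le1+\frac8{3\mu}.$
- *If $\mu=2$ and $n\ge p+3$, then $\lambda_q(\Gamma_{n,p})\ge\frac{15}{11}$.*

The condition $n>\mu$ holds in both cases of (1). So the excess in (1) can be raised from order $1/t$ to order $1/\min(p,q)$, and no further. The last item shows that, in odd characteristic, the binary spike port with five legs already needs a larger ratio than the Fano port. We do not determine the exact constant: the two bounds on $\lambda_q-1$ differ by a factor of at most $8/3+o(1)$ as $\mu\to\infty$.

For general weights, let $\|\cdot\|$ be the distance to the nearest integer, and put

$$\delta(w)=\min_{0<c<p}\ \max_{1\le i\le n}\Big\|\frac{cw_i}p\Big\| .$$

We use two results of Mahler; see [3, Chapters V and VIII]. Let $\Lambda\subset\mathbb R^r$ be a lattice whose last successive minimum in the $\ell_1$ norm is $R$. First, the dual lattice has a nonzero vector of $\ell_\infty$ norm at most $r!/R$. Second, $\Lambda$ has a basis of vectors of $\ell_1$ norm at most $rR$.

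**Proposition 13.** *Let $p\ne q$ be primes.*

- *If $q>p$, then $\lambda_q(\Gamma_p(w))\le1+\frac83\,\delta(w)$.*
- *If the weights take exactly $r$ values modulo $p$, each at least $3p$ times, then $\lambda_q(\Gamma_p(w))\ge1+\dfrac{\delta(w)}{2r^2\,r!}$.*

*Proof.* Write $\delta=\delta(w)$. For the first item, multiply $w$ by a minimizing $c$ and reduce modulo $p$, so that $0<|w_i|\le\delta p<q$. Then apply Theorem 8.

For the second, let the values be $\omega_1,\dots,\omega_r$, and group the legs into the corresponding $r$ classes. Put

$$\Lambda=\Big\{a\in\mathbb Z^r:\sum_j a_j\omega_j\equiv0\pmod p\Big\}.$$

Its dual is $\mathbb Z^r+\mathbb Z(\omega_1,\dots,\omega_r)/p$, whose least nonzero $\ell_\infty$ norm is $\delta$. So $\Lambda$ has a basis with entries bounded in absolute value by $r\cdot r!/\delta$. It also has a triangular basis with entries bounded by $p$. Fix a basis with entries bounded by an integer $K\le\min(p,\ r\cdot r!/\delta)$.

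Choose a non-qualified transversal $y$ with between $p$ and $2p-1$ ones in the first class, and $p$ ones in each other class. Let $I$ consist of $K$ zeros and $K$ ones of $y$ from each class, so $|I|=2rK$.

Suppose that $\sum_{i\in I}c_i(x_i-y_i)$, with $c_i\in\mathbb F$, vanishes at every non-qualified $x$ that agrees with $y$ outside $I$. Exchanging a zero and a one within a class shows that $c_i$ depends only on the class. So the coefficients define a vector in $\mathbb F^r$.

Each basis vector $a$ of $\Lambda$ is realized by flipping $|a_j|$ zeros or ones in class $j$, according to the sign of $a_j$. The coefficient vector is therefore orthogonal to $\Lambda\supseteq p\mathbb Z^r$. Since $q\ne p$, it is zero.

Hence these non-qualified transversals affinely span every transversal that agrees with $y$ outside $I$. Flipping one coordinate of $y$ in $I$ gives a qualified one. Corollary 10 yields $m\le2rKd$. ∎

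**Corollary 14.** *Fix $r$. For primes $2<p<q$, the supremum of $\lambda_q(\Gamma_p(w))$ over all $n$ and all $w$ with at most $r$ different weights is $1+\Theta_r(p^{-1/r})$.*

*Proof.* The dual lattice above has determinant $1/p$. Minkowski's theorem therefore gives $\delta(w)\le p^{-1/r}$.

Conversely, put $b=\lceil p^{1/r}\rceil$ and use each of the weights $1,b,\dots,b^{r-1}$ on $3p$ legs. Suppose $\delta(w)<1/(b+1)$. For a minimizing $c$, let $\gamma_j$ be the residue of $cb^j/p$ modulo 1 of least absolute value. Each integer $b\gamma_j-\gamma_{j+1}$, for $0\le j<r-1$, has absolute value below 1 and so is zero. Then $|\gamma_{r-1}|\ge b^{r-1}/p\ge1/b$, a contradiction. Now apply Proposition 13. ∎

**Remark 15.** The theorem in Section 4 of [11] is stated for all square binary matrices with determinant of absolute value $t>1$ and no all-ones column. Its first inequality is false in that generality.

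Take the $4\times4$ matrix with column supports $S_1=\{2,3\}$, $S_2=\{1,3\}$, $S_3=\{1,2\}$ and $S_4=\{4\}$, so that $t=2$. In odd characteristic put $A_i=\langle e_i\rangle$ and

$$C=\langle(1,1,1,1)\rangle,\quad B_1=\langle(0,1,1,0)\rangle,\quad B_2=\langle(1,0,1,0)\rangle,\quad B_3=\langle(1,1,2,0)\rangle .$$

Each of $\{A_1,\dots,A_4\}$ and $\{B_j,A_j,A_4\}$, for $j\le3$, is a minimal family spanning $C$. Moreover, $C$ meets neither $B_j+\sum_{i\in S_j}A_i$ nor $B_1+B_2+B_3+A_4$ outside zero. So all conditional entropy and mutual information terms of that inequality vanish. It then reads $1\le\nu/(\nu+1)$ for a nonnegative integer $\nu$, which is false.

The bounds (1) are not affected, since they follow from Theorem 11(i).
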